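# The Minimax Bias of Noise Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise contrastive estimation (NCE) fits an unnormalized model by comparing the data with a sample from an auxiliary distribution. The user chooses both the objective function and the auxiliary distribution, and these choices have mainly been compared through asymptotic variance. We ask how small they can make the worst-case bias when a fraction $\varepsilon$ of the data is corrupted.

We consider $d$-parameter exponential families under two concentration conditions, with the parameter in a small Fisher ball of radius $\rho$. The smallest maximum bias, over all objective functions and all auxiliary distributions, has order $\min(\varepsilon\sqrt d,\sqrt{\rho\varepsilon})$. In high dimension it is asymptotically at least $(8\pi)^{1/4}\sqrt{\rho\varepsilon}$ in every such family. A smoothed total variation objective attains this constant for the Gaussian mean. In that model we also find the objective with the least variance under a bias constraint. Finally, we show that repeating NCE about $\log_2\log_2(\rho/\varepsilon)$ times gives the optimal order $\varepsilon$ in every dimension.

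## 1 Introduction

We study estimation of a density proportional to $\exp(-h(x;\theta))$ when its normalizing constant is unavailable and some observations are corrupted. NCE (Gutmann and Hyvärinen, 2012) treats the constant as one more parameter and contrasts the data with draws from an auxiliary density $n$. Pihlaja, Gutmann and Hyvärinen (2010) extended it to a family of estimators indexed by a convex function $f$.

Uehara, Matsuda and Komaki (2018) found the $f$ with the smallest asymptotic variance, and showed that re-estimating the parameters of $n$ lowers the variance further. They also gave conditions on the pair $(f,n)$ under which the influence function is bounded. Their optimal $f$ violates those conditions. This suggests a counterpart of their optimization problem: *which pair $(f,n)$ is the most robust, and how robust is it?*

An influence function cannot settle this question, because it is a derivative at zero contamination for one fixed pair. We use the maximum bias at a given contamination level, following Huber (1964), and obtain three results.

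First, we determine the order of the minimax bias of NCE, and its exact constant in a high-dimensional Gaussian model. The main step is a lower bound that holds for all $f$ and $n$ at once. Both may depend on the dimension and the contamination level. Second, we solve the trade-off between bias and variance in the Gaussian model. Third, we show that a few updates of the auxiliary distribution overcome the lower bound.

Three lines of earlier work are close to ours. The first concerns NCE and related methods. Chehab, Gramfort and Hyvärinen (2022) optimize $n$ for uncontaminated data. Sasaki et al. (2020) and Takenouchi (2026) study influence functions of particular objectives. Kanamori and Fujisawa (2015) use a free normalizing constant to absorb distant outliers. We know of no earlier minimax bias result for NCE.

The second is classical bias theory. The factor $\sqrt d$ in gross-error sensitivity is well known (Hampel et al., 1986). In linear regression, Martin, Yohai and Zamar (1989) found minimax-bias estimators separately among bounded residual losses and among bounded-influence estimators. Yohai and Zamar (1997) optimized the coefficient of $\sqrt\varepsilon$ in the first class under an efficiency constraint, and Section 4 adapts their approach. Our lower bound needs a different argument, since an arbitrary $n$ lets the loss vary from point to point and discard points of high leverage.

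The third concerns estimators with dimension-free error of order $\varepsilon$. Examples are minimum distance estimators (Donoho and Liu, 1988), depth estimators (Chen, Gao and Ren, 2018) and adversarial estimators (Gao et al., 2019). These solve min–max problems. We show that one NCE minimization cannot match their rate, whereas doubly logarithmically many can.

Section 2 describes the setting. Section 3 gives the minimax bias, Section 4 the trade-off with variance, and Section 5 the iterated estimator. Section 6 lists what remains open. The proofs are in the appendix.

## 2 Preliminary: Noise contrastive estimation under contamination

### 2.1 Objective functions and their weights

Let $p(x;\alpha)$, with $\alpha=(c,\theta)$, be the model with free log-normalizing parameter $c$. Let $n$ be a positive probability density with respect to the base measure $\mu$. Let $f$ be convex on $(0,\infty)$ with a locally absolutely continuous derivative. Put
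$$
z_\alpha(x)=\log\frac{p(x;\alpha)}{n(x)},\qquad G(z)=f'(e^z),\qquad H(z)=e^zf'(e^z)-f(e^z).
$$
Given data $x_1,\dots,x_{m_1}$ and draws $y_1,\dots,y_{m_2}$ from $n$, NCE minimizes
$$
-\frac1{m_1}\sum_iG(z_\alpha(x_i))+\frac1{m_2}\sum_jH(z_\alpha(y_j)).
$$

We call $\Psi(z)=e^zf''(e^z)$ the *weight* of $f$. It satisfies $G'=\Psi$ and $H'=e^z\Psi$, and every nonnegative locally integrable function is a weight. The Kullback–Leibler objective has $\Psi=1$, and the chi-square objective has $\Psi=e^z$. With $\nu=m_2/m_1$, the variance-optimal Jensen–Shannon objective has $\Psi=1/(1+e^z/\nu)$.

When the data have distribution $F$, the population objective is
$$
L_F(\alpha)=-\int G(z_\alpha)\,dF+\int H(z_\alpha)\,n\,d\mu. \tag{2.1}
$$
The plug-in estimator of Uehara et al. (2018) has the same population objective. If $F$ has density $ne^{z(\cdot)}$, then up to an additive constant
$$
L_F(\alpha)=\int n(x)\int_{z(x)}^{z_\alpha(x)}\big(e^s-e^{z(x)}\big)\Psi(s)\,ds\,d\mu(x). \tag{2.2}
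$$
The inner integral is nonnegative. It does not decrease as $z_\alpha(x)$ moves away from $z(x)$. These facts do not require $F$ to have total mass one.

### 2.2 Setting

For each dimension $d$ under consideration, take an exponential family
$$
p(x;\alpha)=p_0(x)\exp\{\alpha^\top T(x)\},\qquad T=(1,t^\top)^\top,\quad t(x)\in\mathbb R^d .
$$
The positive density $p_0$ is an initial guess. We standardize $t$ so that $\mathrm E_0t=0$ and $\mathrm{var}_0t=I$. The Euclidean norm of $\theta$ is then the Fisher norm at $p_0$.

Write $\Lambda(\theta)=\log\mathrm E_0e^{\theta^\top t}$ and $\alpha(\theta)=(-\Lambda(\theta),\theta)$. Let $P_\theta$ be the distribution with density $p_\theta=p(\cdot;\alpha(\theta))$. The true value $\alpha^*=\alpha(\theta^*)$ is known to satisfy $\|\theta^*\|\le\rho$.

We use two conditions.

**(A1)** There is $K_0$, independent of $d$, such that $\mathrm E_0\exp(|v^\top t|/K_0)\le2$ for all unit vectors $v$.

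**(A2)** There are $\kappa_d\to0$ such that $P_0\big(\big|\|t\|/\sqrt d-1\big|>\kappa_d\big)\le1/d$.

Both hold for the *Gaussian mean model*, where $p_0$ is the $\mathrm N(0,I)$ density and $t(x)=x$. They hold for the Ising model with all fields and interactions around the uniform distribution, where $\|t\|^2=d$. They also hold for the Gaussian model on $\mathbb R^k$ with unknown mean and covariance, where $\|t\|^2=(\|x\|^4+k)/2$. In the last two cases, (A1) follows from hypercontractivity for quadratic polynomials.

Below, $C$ denotes a constant that does not depend on $d$. For $\|\theta\|$ below a constant depending on $K_0$, (A1) and Hölder's inequality give
$$
0\le\Lambda(\theta)\le C\|\theta\|^2,\quad \|\nabla\Lambda(\theta)\|\le1,\quad \mathrm E_\theta(v^\top T)^2\ge\tfrac12,\quad \mathrm E_\theta(v^\top T)^4\le C \tag{2.3}
$$
for every unit vector $v\in\mathbb R^{d+1}$.

A pair $(f,n)$ is *admissible* if both integrals in (2.1) converge absolutely whenever $F=P_{\theta'}$ and $\|\theta\|,\|\theta'\|\le\rho$. This only says that the objective is defined on the model.

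**Definition 1 (Maximum and minimax bias).** Let $\mathrm{TV}(F,P)=\sup_A|F(A)-P(A)|$. Put
$$
B(\varepsilon;\theta^*,f,n)=\sup\big\{\|\hat\alpha-\alpha^*\|:\ \hat\alpha\text{ minimizes }L_F,\ \mathrm{TV}(F,P_{\theta^*})\le\varepsilon\big\}.
$$
We set $B=\infty$ if some such $F$ has no minimizer. The minimax bias of NCE is
$$
B^*=\inf_{(f,n)\text{ admissible}}\ \sup_{\|\theta^*\|\le\rho}B(\varepsilon;\theta^*,f,n).
$$

Since $\mathrm{TV}(P_0,P_\theta)\le C\|\theta\|$, no estimator of any kind has maximum bias of smaller order than $\varepsilon$ when $\varepsilon\le\rho$.

## 3 Minimax bias

### 3.1 The order of the minimax bias

**Theorem 1 (Order of the minimax bias).** *Assume (A1) and (A2). There are $d_0$, $\bar\rho>0$ and $C$ such that, for $d\ge d_0$, $\rho\le\bar\rho$ and $0<\varepsilon\le\bar\rho\rho$,*
$$
\tfrac14\min\big\{\varepsilon\sqrt d,\ \sqrt{\rho\varepsilon}\big\}\ \le\ B^*\ \le\ C\min\big\{\varepsilon\sqrt d,\ \sqrt{\rho\varepsilon}\big\}.
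$$

The two regimes meet at $\varepsilon=\rho/d$. Below this level the best bias is linear in $\varepsilon$, as an influence function would predict. Above it, a bounded objective does better than that prediction, and its bias does not grow with $d$. In both regimes NCE misses the order $\varepsilon$, by the factor $\min(\sqrt d,\sqrt{\rho/\varepsilon})$.

Two points about the lower bound should be noted. First, the contamination in the proof consists of one added atom and a further change of total mass $o(\varepsilon)$. Second, the norm includes $c$, but the proof gives more. If $b$ denotes the lower bound, then either $\theta$ is wrong by more than $b$, or $c$ is wrong by more than $bd^{1/4}$.

### 3.2 Objective functions minimizing the maximum bias

**Theorem 2 (Sharp constant).** *Let $\rho\to0$, $\varepsilon/\rho\to0$ and $\varepsilon d/\rho\to\infty$.*

*(a) Under (A1) and (A2), $\liminf B^*/\sqrt{\rho\varepsilon}\ge(8\pi)^{1/4}$.*

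*(b) In the Gaussian mean model, if also $\varepsilon\log(1/\varepsilon)/\rho\to0$, then*
$$
B^*=\{(8\pi)^{1/4}+o(1)\}\sqrt{\rho\varepsilon}.
$$
*This value is attained by $n=p_0$ and $\Psi(z)=(1-|z|/(h\rho))_+$, where $h\to0$ sufficiently slowly.*

The weight in (b) concentrates at density ratio one. Up to scale and affine terms, $f(r)$ is therefore a smoothed version of $|r-1|$. In this model, total variation plays the role for bias that Jensen–Shannon divergence plays for variance.

The constant has an informal explanation. Place an outlier so that moving $\theta$ by $\Delta$ carries its log-ratio across the support of $\Psi$. The move lowers the objective by $\varepsilon\int\Psi$. On the clean data it costs about $\frac12\Delta^2\mathrm E\Psi(z_{\alpha^*})$. As $\theta^*$ ranges over the ball, the log-ratio at a typical point has a Gaussian spread of size $\rho$, whatever $n$ is. Thus, on average, $\mathrm E\Psi(z_{\alpha^*})\le\int\Psi/(\sqrt{2\pi}\rho)$. The move is profitable until $\Delta^2=\sqrt{8\pi}\rho\varepsilon$.

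## 4 Objective functions minimizing variance under a bias constraint

A narrow weight uses few observations and has a large variance. We quantify this in the Gaussian mean model with $d\ge2$, $n=p_0$ and a fixed $\theta^*\ne0$.

Under $P_{\theta^*}$, the log-ratio $z_{\alpha^*}$ has the $\mathrm N(\|\theta^*\|^2/2,\|\theta^*\|^2)$ density, which we denote by $q$. Define
$$
S(\Psi)=\frac{\int\Psi(z)\,dz}{\int\Psi(z)q(z)\,dz},\qquad V(\Psi)=\frac{\int\Psi(z)^2(1+e^z/\nu)q(z)\,dz}{\{\int\Psi(z)q(z)\,dz\}^2}.
$$

**Theorem 3 (Maximum bias of a given objective).** *If $\Psi$ is continuous, compactly supported and not identically zero, then as $\varepsilon\to0$,*
$$
B(\varepsilon;\theta^*,f,p_0)^2=\{2S(\Psi)+o(1)\}\,\varepsilon .
$$
*Adding a single atom attains this value asymptotically.*

For each of the $d-1$ coordinates orthogonal to $\theta^*$, the sandwich variance of NCE, scaled by $m_1$, is $V(\Psi)$. If the mean of the auxiliary distribution is re-estimated and plugged in, it is $V(\Psi)-1/\nu$. Both expressions follow by substitution in the variance formulas of Uehara et al. (2018, Theorem 2). The same weight is therefore optimal with and without plug-in.

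**Theorem 4 (Optimal trade-off).** *For $0<\lambda<\max q$, let*
$$
\Psi_\lambda(z)=\frac{(1-\lambda/q(z))_+}{1+e^z/\nu}.
$$
*For every $s>\sqrt{2\pi}\|\theta^*\|$ there is $\lambda$ with $S(\Psi_\lambda)=s$. This weight minimizes $V$ subject to $S\le s$, uniquely up to scale and null sets. No weight has $S\le\sqrt{2\pi}\|\theta^*\|$.*

The solution trims the optimal Jensen–Shannon weight at log-ratios that are rare under the data. It returns to that weight as $\lambda\to0$. It depends on $\|\theta^*\|$, so the optimality is local.

## 5 Iterated noise contrastive estimation

The bound $\sqrt{\rho\varepsilon}$ improves as $\rho$ decreases. This suggests using the fitted model as the next auxiliary distribution and narrowing the weight. Using the current model as noise is a known idea, called self-contrastive estimation by Goodfellow (2014). Here the shrinking weight supplies the robustness.

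Write $[z]_w=\max\{-w,\min(z,w)\}$ and start from $\theta_0=0$. In round $k$, draw fresh points $y_1,\dots,y_{m_2}$ from $P_{\theta_{k-1}}$. Let $(c_k,\theta_k)$ minimize
$$
-\frac1{m_1}\sum_i[z(x_i)]_{w_k}+\frac1{m_2}\sum_j\exp\big([z(y_j)]_{w_k}\big),\qquad z=c+(\theta-\theta_{k-1})^\top t. \tag{5.1}
$$
This is NCE with weight $1_{[-w_k,w_k]}$. It needs a sampler for $P_{\theta_{k-1}}$ but no normalizing constant. All rounds use the same data.

**Theorem 5 (Error after $k$ rounds).** *Assume (A1). There are constants $C,C_1,C_2,\bar\rho$, depending only on $K_0$, with the following property. Let $\|\theta^*\|\le\rho\le\bar\rho$. Suppose that at most $\varepsilon m_1$ points of an i.i.d. sample from $P_{\theta^*}$ have been replaced arbitrarily. For an integer $K\ge1$ and $s>0$, put*
$$
\eta=\varepsilon+C\sqrt{\frac{d+s+\log K}{\min(m_1,m_2)}},\qquad \rho_k=(C_2\eta)^{1-2^{-k}}\rho^{2^{-k}},\qquad w_k=2C_1\rho_{k-1}.
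$$
*If $C_2\eta\le\rho$, then with probability at least $1-e^{-s}$ the minimizers exist and*
$$
\|\theta_k-\theta^*\|\le\rho_k\qquad\text{for all }k\le K.
$$
*In particular, $\|\theta_K-\theta^*\|\le2C_2\eta$ once $K\ge\log_2\log_2(\rho/\eta)$.*

For fixed $\rho$ and large samples, the successive bounds have orders $\varepsilon^{1/2},\varepsilon^{3/4},\varepsilon^{7/8},\dots$. If the auxiliary densities are normalized, the same bounds hold for $\alpha$. When $d$ and $\rho/\varepsilon$ are large, two rounds can therefore beat every one-round choice of $(f,n)$. This happens, for example, when $\varepsilon d\ge\rho$.

## 6 Summary and future directions

We found the order of the best bias attainable by choosing $f$ and $n$, and showed that updating $n$ removes the resulting loss. Several questions remain open.

- The constant in Theorem 2 is a lower bound for all the families considered. We proved attainment only for the Gaussian mean.
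- The general lower bound is for total variation neighborhoods. We have not proved it for purely additive contamination.
- Each contraction in Theorem 5 has the best order available from the current radius in high dimension. We have not proved that the total number of rounds is optimal.
- Our upper bounds concern global minimizers of nonconvex objectives. They do not give a polynomial-time algorithm.

## References

Chehab, O., Gramfort, A. and Hyvärinen, A. (2022). The optimal noise in noise-contrastive learning is not what you think. arXiv:2203.01110.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16.

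Gao, C., Liu, J., Yao, Y. and Zhu, W. (2019). Robust estimation and generative adversarial nets. *ICLR*.

Goodfellow, I. (2014). On distinguishability criteria for estimating generative models. arXiv:1412.6515.

Gutmann, M. U. and Hyvärinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *J. Mach. Learn. Res.* 13.

Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.

Kanamori, T. and Fujisawa, H. (2015). Robust estimation under heavy contamination using unnormalized models. *Biometrika* 102.

Martin, R. D., Yohai, V. J. and Zamar, R. H. (1989). Min-max bias robust regression. *Ann. Statist.* 17.

Pihlaja, M., Gutmann, M. and Hyvärinen, A. (2010). A family of computationally efficient and simple estimators for unnormalized statistical models. *UAI*; arXiv:1203.3506.

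Sasaki, H., Takenouchi, T., Monti, R. and Hyvärinen, A. (2020). Robust contrastive learning and nonlinear ICA in the presence of outliers. *UAI*; arXiv:1911.00265.

Takenouchi, T. (2026). Parameter estimation for unnormalized discrete models via empirically localized deformed Bregman divergence. arXiv:2609.30713.

Uehara, M., Matsuda, T. and Komaki, F. (2018). Analysis of noise contrastive estimation from the perspective of asymptotic variance. arXiv:1808.07983.

Yohai, V. J. and Zamar, R. H. (1997). Optimal locally robust M-estimates of regression. *J. Statist. Plann. Inference* 64.

## S1 Proof of Theorems

Write $D(\alpha)=L_{P_{\theta^*}}(\alpha)-L_{P_{\theta^*}}(\alpha^*)$. By (2.2), $D$ is nonnegative and nondecreasing along every ray from $\alpha^*$.

### S1.1 A lower bound for all objective functions and auxiliary distributions

Put $b_1=\varepsilon\sqrt d$, $b_2=(8\pi)^{1/4}\sqrt{\rho\varepsilon}$ and $b_0=\min(b_1,b_2)$.

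**Lemma 1.** *Assume (A1) and (A2), and take a sequence with $d\to\infty$, $\rho\to0$ and $\varepsilon/\rho\to0$. Let $0<b<\Delta\le b_0$ satisfy $\liminf(\Delta-b)/b_0>0$ and $\limsup Q<1$, where*
$$
Q=\frac{\Delta^2}{b_2^2}+\frac{\Delta^2}{2b_1(\Delta-b)}.
$$
*Far enough along the sequence, the following holds for every admissible $(f,n)$. There are $\theta^*$ with $\|\theta^*\|+\Delta\le\rho$, a distribution $F$ with $\mathrm{TV}(F,P_{\theta^*})\le\varepsilon$, and $\alpha'=(c',\theta')$ with $\|\theta'-\theta^*\|=\Delta$, such that*
$$
L_F(\alpha')\le L_F(\alpha)\quad\text{whenever }\|\theta-\theta^*\|\le b\text{ and }|c-c^*|\le bd^{1/4}. \tag{S1.1}
$$
*In particular, $B^*\ge b$.*

*Proof.* The last assertion follows from (S1.1): if a minimizer lies within $b$ of $\alpha^*$, then $\alpha'$ is also a minimizer.

All $o(\cdot)$ terms below are uniform in $(f,n)$ and in the choices made. Eventually $\varepsilon\le b_0$, and $b_0=o(\rho)$. Fix $\gamma\in(0,1/4)$ with
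$$
\frac{1+\gamma}{1-\gamma}\limsup Q<1-2\gamma .
$$
Set $\varepsilon'=(1-\gamma)\varepsilon$, $U=\rho d^{1/4}$ and $\ell=(1-\gamma)(\Delta-b)\sqrt d$.

*Step 1: the outlier.* Define
$$
\Psi_x(u)=\Psi\Big(u+\log\frac{p_0(x)}{n(x)}\Big)1\{|u|\le U\},\qquad M(x)=\max_u\int_u^{u+\ell}\Psi_x<\infty .
$$
Let $\mathcal S=\{x:|\|t(x)\|/\sqrt d-1|\le\kappa_d\}$. Choose $x_0\in\mathcal S$ such that
$$
P_0\big(\mathcal S\cap\{M>(1+\gamma)M(x_0)\}\big)\le1/d .
$$
If $M$ is bounded on $\mathcal S$, take a near maximizer. Otherwise take $M(x_0)$ sufficiently large. Let $u_0\in[-U,U]$ attain the maximum defining $M(x_0)$. Write $t_0=t(x_0)$, $v=t_0/\|t_0\|$ and $\tau(x)=v^\top t(x)$.

*Step 2: a family of true parameters.* For $\xi\perp v$ with $\|\xi\|\le(1-\gamma/2)\rho$, let $\theta^*=\xi+s(\xi)v$, where $s(\xi)$ solves
$$
s\|t_0\|-\Lambda(\xi+sv)=u_0-b(\|t_0\|+d^{1/4}). \tag{S1.2}
$$
The right side is $o(\rho\sqrt d)$. By (2.3), the left side is $O(\rho^2)$ at $s=0$ and has slope at least $\|t_0\|-1$ on $|s|\le\gamma\rho/4$. So there is a unique solution in this interval, and it is $o(\rho)$. The implicit function theorem gives $\|\nabla s\|\le1/(\|t_0\|-1)$. Eventually $\|\theta^*\|+\Delta\le\rho$.

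Put
$$
\alpha^\circ=\alpha^*+(\log(1-\varepsilon'),0),\qquad \alpha'=\alpha^\circ+(0,\Delta v),\qquad u^\circ(x)=\alpha^{\circ\top}T(x).
$$
By (S1.2), every $\alpha$ in (S1.1) has $\alpha^\top T(x_0)\le u_0$. On the other hand, eventually
$$
\alpha'^\top T(x_0)=u_0+(\Delta-b)\|t_0\|-bd^{1/4}+\log(1-\varepsilon')\ge u_0+\ell .
$$
Hence
$$
G(z_{\alpha'}(x_0))-G(z_\alpha(x_0))\ge M(x_0). \tag{S1.3}
$$

*Step 3: the contamination.* The weight may be very large on rare events. We remove their cost by making the data agree with $\alpha'$ there. Let
$$
\mathcal S'=\{x\in\mathcal S:\ M(x)\le(1+\gamma)M(x_0),\ |\tau(x)|\le d^{1/4}/2\},
$$
which does not depend on $\xi$. Let $\mathcal E$ be the complement of $\mathcal S'\cap\{|u^\circ|\le U/2\}$. By (A1), (A2) and Step 1, eventually $P_0(\mathcal E)\le3/d$.

Let $g=p(\cdot;\alpha^\circ)=(1-\varepsilon')p_{\theta^*}$ off $\mathcal E$, and let $g=p(\cdot;\alpha')$ on $\mathcal E$. Hölder's inequality and $\Delta\le\varepsilon\sqrt d$ give
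$$
\int|g-(1-\varepsilon')p_{\theta^*}|\,d\mu\le\Delta\,\mathrm E_0\big[|\tau|e^{\theta^{*\top}t+\Delta|\tau|}1_{\mathcal E}\big]\le C\Delta d^{-3/4}=o(\varepsilon).
$$
Let $F$ be $g\,d\mu$ plus an atom at $x_0$ of mass $1-\int g\,d\mu=\varepsilon'+o(\varepsilon)$. Eventually this mass is at least $(1-2\gamma)\varepsilon$, and $\mathrm{TV}(F,P_{\theta^*})\le\varepsilon$.

Apply (2.2) to $g$. The integrand is nonnegative at $\alpha$, and at $\alpha'$ it vanishes on $\mathcal E$. Off $\mathcal E$, both $u^\circ$ and $u^\circ+\Delta\tau$ lie in $[-U,U]$. Together with (S1.3), this gives
$$
L_F(\alpha')-L_F(\alpha)\le R(\xi)-(1-2\gamma)\varepsilon M(x_0), \tag{S1.4}
$$
where
$$
R(\xi)=\int_{\mathcal S'}e^{u^\circ(x)+\Delta|\tau(x)|}J_x(u^\circ(x))\,dP_0(x),\qquad J_x(u)=\int_0^{\Delta|\tau(x)|}r\,\Psi_x\big(u+r\operatorname{sign}\tau(x)\big)\,dr .
$$
Here we used $|e^r-1|\le|r|e^{|r|}$. The integral of $J_x$ over any interval of length $\ell$ is at most
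$$
N_x=\tfrac12\Delta^2\tau(x)^2M(x).
$$

*Step 4: averaging over the true parameter.* Let $\xi\sim\mathrm N(0,\sigma^2(I-vv^\top))$ with $\sigma=(1-\gamma)\rho/\sqrt d$. The event $\mathcal B=\{\|\xi\|\le(1-\gamma/2)\rho\}$ has probability tending to one.

Fix $x\in\mathcal S'$ and put $t^\perp=t(x)-\tau(x)v$. Then $\|t^\perp\|=(1+o(1))\sqrt d$. By Step 2, the gradient of $u^\circ(x)$ in $\xi$ differs from $t^\perp$ by a vector of norm $O(1)$.

Let $y$ be the coordinate of $\xi$ along $t^\perp$, and condition on the other coordinates. The event $\mathcal B$ restricts $y$ to an interval, on which $u^\circ(x)$ increases with slope $(1+o(1))\sqrt d$. For a subinterval $I$, cover its image by intervals of length $\ell$ and change variables. This yields
$$
\int_IJ_x(u^\circ(x))\,dy\le(1+o(1))N_x\Big(\frac1{\sqrt d}+\frac{|I|}{\ell}\Big). \tag{S1.5}
$$

Since $\Lambda\ge0$, we have $e^{u^\circ(x)}\le e^{y\|t^\perp\|}e^{|s(\xi)\tau(x)|}$. Multiplying the $\mathrm N(0,\sigma^2)$ density by $e^{y\|t^\perp\|}$ gives a shifted normal density times $e^{\sigma^2\|t^\perp\|^2/2}=1+o(1)$. The shifted density has maximum $1/(\sqrt{2\pi}\sigma)$. Its superlevel sets are intervals whose lengths integrate to one. Integrating (S1.5) over the levels, and then over the other coordinates, gives
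$$
\mathrm E_\xi\big[1_{\mathcal B}e^{u^\circ(x)+\Delta|\tau(x)|}J_x(u^\circ(x))\big]\le(1+o(1))e^{\rho|\tau(x)|}N_x\Big(\frac1{\sqrt{2\pi}\sigma\sqrt d}+\frac1\ell\Big).
$$

By (A1), $\mathrm E_0[\tau^2e^{\rho|\tau|}]\to1$. Integrating over $\mathcal S'$ and using $b_2^2=2\sqrt{2\pi}\rho\varepsilon$, we obtain
$$
\mathrm E_\xi[R(\xi)\mid\mathcal B]\le(1+o(1))\frac{1+\gamma}{1-\gamma}\,Q\,\varepsilon M(x_0)\le(1-2\gamma)\varepsilon M(x_0).
$$
Some $\xi\in\mathcal B$ therefore makes the right side of (S1.4) nonpositive. This proves (S1.1). ∎

### S1.2 An upper bound for clipped objectives

**Lemma 2.** *Assume (A1). There is $C_1\ge1$ such that the following holds for all sufficiently small $\|\vartheta\|$. Let $0<w\le1/2$, $\Psi=1_{[-w,w]}$ and $n=p_\vartheta e^{-z_0}$. Suppose that*
$$
P_\vartheta(|z_0|>w/3)\le1/C_1,\qquad\|\alpha^*-\alpha(\vartheta)\|\le w/C_1 .
$$

*(a) For all $\alpha$, $D(\alpha)\ge\min(\|\alpha-\alpha^*\|,w/C_1)^2/16$.*

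*(b) Let $F$ and $N$ be distributions, and let $\eta>0$ satisfy*
$$
\sup_{\alpha,s}|(F-P_{\theta^*})\{z_\alpha>s\}|+\sup_{\alpha,s}|(N-n\mu)\{z_\alpha>s\}|\le\eta,\qquad 9\sqrt{w\eta}\le w/C_1 .
$$
*Then $-\int G(z_\alpha)\,dF+\int H(z_\alpha)\,dN$ has a minimizer, and every minimizer is within $9\sqrt{w\eta}$ of $\alpha^*$.*

*Proof.* (a) By monotonicity along rays, we may assume that $\delta=\alpha-\alpha^*$ has norm at most $w/C_1$. Let $\mathcal A$ be the event that $|z_0|$, $|(\alpha^*-\alpha(\vartheta))^\top T|$ and $|\delta^\top T|$ are all at most $w/3$.

By (2.3) and Markov's inequality, $P_\vartheta(\mathcal A^c)\le C/C_1$. For large $C_1$, (2.3) and the Cauchy–Schwarz inequality then give $\mathrm E_\vartheta[(\delta^\top T)^21_{\mathcal A}]\ge\|\delta\|^2/4$. On $\mathcal A$, the weight equals one between $z_{\alpha^*}$ and $z_\alpha$. Hence (2.2) gives
$$
D(\alpha)\ge\tfrac12e^{-1/3}\,\mathrm E_\vartheta[(\delta^\top T)^21_{\mathcal A}]\ge\|\delta\|^2/16 .
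$$

(b) The functions $G$ and $H$ are monotone, with total increases $2w$ and $e^w-e^{-w}\le2.5w$. Write each as an integral of indicators of half-lines. It follows that the objective is uniformly within $2.5w\eta$ of $L_{P_{\theta^*}}$.

Any $\alpha$ at which the objective is no larger than at $\alpha^*$ thus has $D(\alpha)\le5w\eta$. By (a), $\|\alpha-\alpha^*\|<9\sqrt{w\eta}$. The objective is continuous, so it attains its minimum. ∎

### S1.3 Proof of Theorem 1

For the lower bound, take $b=b_0/4$ and $\Delta=2b$ in Lemma 1. Then $Q\le3/4$. If $B^*\ge b_0/4$ failed for every choice of $d_0$ and $\bar\rho$, we could form a sequence contradicting the lemma. Since $b_2\ge\sqrt{\rho\varepsilon}$, the stated bound follows.

For the upper bounds, note that $\|\alpha^*\|\le2\rho$. Apply Lemma 2(b) with $\vartheta=0$, $n=p_0$, $N=P_0$, $w=2C_1\rho$ and $\eta=\varepsilon$. For small $\bar\rho$ its conditions hold, and $B^*\le C\sqrt{\rho\varepsilon}$.

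Next take $w=1/2$ and $C_3=\max(4,\sqrt{C_1})$. Let $n=p_0e^{-z_0}$ with
$$
z_0=\log Z+\|t\|\,1\{\|t\|>C_3\sqrt d\},
$$
where $Z$ normalizes $n$. Markov's inequality gives $P_0(\|t\|>C_3\sqrt d)\le C_3^{-2}$. Thus $15/16\le Z\le1$, and Lemma 2 applies with $N=n\mu$. For small $\bar\rho$, every minimizer $\hat\alpha$ satisfies $\|\hat\alpha-\alpha^*\|\le w/C_1$ and $\|\hat\alpha\|\le1/2$.

If $\|\alpha\|\le1/2$ and $\|t(x)\|>C_3\sqrt d$, then $z_\alpha(x)>1/2$, where $G$ is constant. Therefore
$$
|G(z_{\hat\alpha})-G(z_{\alpha^*})|\le2C_3\sqrt d\,\|\hat\alpha-\alpha^*\|
$$
everywhere. Minimality of $\hat\alpha$ and Lemma 2(a) give
$$
\|\hat\alpha-\alpha^*\|^2/16\le D(\hat\alpha)\le4C_3\varepsilon\sqrt d\,\|\hat\alpha-\alpha^*\| .
$$
Hence $B^*\le64C_3\varepsilon\sqrt d$. ∎

### S1.4 Proof of Theorem 2

**Lemma 3.** *In the Gaussian mean model, let $n=p_0$ and $\Psi=\psi(\cdot/\rho)$, where $\psi\ge0$ is fixed, continuous and compactly supported. Take a sequence of $(d,\rho,\theta^*,\varepsilon)$ along which $\rho$ has a finite limit and*
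$$
\|\theta^*\|/\rho\to\zeta<\infty,\quad \varepsilon\to0,\quad\varepsilon\log(1/\varepsilon)/\rho\to0,\quad \mathrm E_{\theta^*}\Psi(z_{\alpha^*})\to A>0 .
$$
*Then $\limsup B(\varepsilon;\theta^*,f,p_0)^2/(\rho\varepsilon)\le2\int\psi/A$.*

*Proof.* Rotate so that $\theta^*$ lies on the nonnegative first axis. Write $\alpha=\rho a$, $\bar\varepsilon=\varepsilon/\rho$ and $\Gamma(y)=\int_{-\infty}^y\psi$.

Let $\mathrm{TV}(F,P_{\theta^*})\le\varepsilon$. The Jordan decomposition gives $P_{\theta^*}-F=\varepsilon(Q_1-Q_2)$, where $Q_1$ and $Q_2$ have mass at most one and $\varepsilon Q_1\le P_{\theta^*}$. With $\mathcal D(a)=D(\rho a)/\rho^2$,
$$
\frac{L_F(\alpha)-L_F(\alpha^*)}{\rho^2}=\mathcal D(a)+\bar\varepsilon\int\{\Gamma(a^\top T)-\Gamma(a^{*\top}T)\}\,d(Q_1-Q_2). \tag{S1.6}
$$

Split $\delta=a-a^*$ into $\delta_\parallel$, which holds the intercept and the first slope, and the remainder $\delta_\perp$. By (2.2),
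$$
\mathcal D(a)=\mathrm E_{\theta^*}\int_0^{\delta^\top T}\frac{e^{\rho s}-1}{\rho}\,\psi(a^{*\top}T+s)\,ds .
$$
The variable $a^{*\top}T$ depends only on $x_1$. Uniform continuity of $\psi$ and Gaussian tails therefore give, as $\delta\to0$ along the sequence,
$$
\mathcal D(a)=\tfrac12\delta_\parallel^\top W\delta_\parallel+\tfrac12A\|\delta_\perp\|^2+o(\|\delta\|^2). \tag{S1.7}
$$
Here $W=\lim\mathrm E_{\theta^*}[\psi(a^{*\top}T)(1,x_1)^\top(1,x_1)]$. This matrix is positive definite, because $A>0$ and $x_1$ has a density.

The last term of (S1.6) is at most $2\bar\varepsilon\int\psi$ in absolute value. By (S1.7) and monotonicity along rays, minimizers exist. Each minimizer $\hat a=a^*+\delta$ has $\|\delta\|=O(\sqrt{\bar\varepsilon})$.

Gaussian tails and $\varepsilon Q_1\le P_{\theta^*}$ imply
$$
\int|\delta^\top T|\,dQ_1\le C\|\delta\|\sqrt{\log(1/\varepsilon)}=o(1).
$$
Since $\Gamma$ is Lipschitz, minimality in (S1.6) gives
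$$
\mathcal D(\hat a)\le\bar\varepsilon\Big(\int\psi+o(1)\Big). \tag{S1.8}
$$

It remains to show that $\mathcal D(\hat a)=\frac12A\|\delta\|^2+o(\bar\varepsilon)$. If $\zeta=0$, then $W=AI$, and this is (S1.7).

If $\zeta>0$, choose $\tilde a=\lambda\hat a+(s,0)$ with the same intercept and first slope as $a^*$. Then $|\lambda-1|+|s|=O(\sqrt{\bar\varepsilon})$. Because $\psi$ is bounded and compactly supported,
$$
\sup_y|\Gamma(\lambda y+s)-\Gamma(y)|=O(\sqrt{\bar\varepsilon}).
$$
Comparing $\hat a$ with $\tilde a$ in (S1.6) gives $\mathcal D(\hat a)-\mathcal D(\tilde a)\le O(\bar\varepsilon^{3/2})$. By (S1.7), the left side is $\frac12\delta_\parallel^\top W\delta_\parallel+o(\bar\varepsilon)$. Thus $\|\delta_\parallel\|^2=o(\bar\varepsilon)$, which proves the remaining claim. Now (S1.8) proves the lemma. ∎

For Theorem 2(a), fix a small $\gamma_0>0$. Apply Lemma 1 with $b=(1-2\gamma_0)b_2$ and $\Delta=(1-\gamma_0)b_2$. Since $b_2/b_1\to0$, we have $Q\to(1-\gamma_0)^2<1$. Then let $\gamma_0\to0$.

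For (b), fix $h>0$ and let $\psi(y)=(1-|y|/h)_+$. Any sequence of true parameters has a subsequence with $\|\theta^*\|/\rho\to\zeta\in[0,1]$. Along it, $A=\mathrm E\psi(\zeta Y)\ge\mathrm E\psi(Y)$, where $Y$ is standard normal. Lemma 3 gives
$$
\limsup\ \sup_{\|\theta^*\|\le\rho}\frac{B(\varepsilon;\theta^*,f,p_0)^2}{\rho\varepsilon}\le\frac{2\int\psi}{\mathrm E\psi(Y)} .
$$
The right side tends to $\sqrt{8\pi}$ as $h\to0$. A diagonal choice of $h$ completes the proof. ∎

### S1.5 Proof of Theorem 3

The upper bound is Lemma 3 with $\rho=1$.

For the lower bound, fix $\gamma\in(0,1)$ and put $\Delta^2=2(1-\gamma)\varepsilon S(\Psi)$. For small $\varepsilon$, choose a unit vector $v$ with $v^\top\theta^*=-(1-\gamma/2)\Delta$. Let $F$ be $(1-\varepsilon)P_{\theta^*}$ plus an atom of mass $\varepsilon$ at $Rv$. Put $\alpha'=\alpha^*+(0,\Delta v)$.

If $\|\alpha-\alpha^*\|\le(1-\gamma)\Delta$, then $v^\top\theta\le-\gamma\Delta/2$, whereas $v^\top\theta'=\gamma\Delta/2$. For sufficiently large $R$, all such $\alpha$ therefore satisfy
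$$
G(z_{\alpha'}(Rv))-G(z_\alpha(Rv))=\int\Psi .
$$
The vector $v$ is asymptotically orthogonal to $\theta^*$. So (S1.7) gives $D(\alpha')=\frac12\Delta^2\{\int\Psi q+o(1)\}$. Since $G$ is Lipschitz,
$$
L_F(\alpha')-L_F(\alpha)\le D(\alpha')+O(\varepsilon\Delta)-\varepsilon\int\Psi=-\gamma\varepsilon\int\Psi+o(\varepsilon)<0 .
$$
Thus $B\ge(1-\gamma)\Delta$ for small $\varepsilon$. Let $\gamma\to0$. ∎

### S1.6 Proof of Theorem 4

We have $q<\max q=1/(\sqrt{2\pi}\|\theta^*\|)$ except at one point. This proves the last assertion.

The map $\lambda\mapsto S(\Psi_\lambda)$ is continuous. As $\lambda\to0$ it diverges, because $\int\Psi_\lambda\to\infty$ and $\int\Psi_\lambda q\le1$. It is at most $1/\lambda$, because $\Psi_\lambda$ vanishes where $q\le\lambda$. It therefore takes every value $s>1/\max q$.

Let $S(\Psi)\le s=S(\Psi_\lambda)$, and rescale $\Psi$ so that $\int\Psi q=\int\Psi_\lambda q$. Then $\int\Psi\le\int\Psi_\lambda$. For each $z$, the value $\Psi_\lambda(z)$ is the unique minimizer over $y\ge0$ of
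$$
q(z)(1+e^z/\nu)y^2-2q(z)y+2\lambda y .
$$
Integrating over $z$ gives $V(\Psi)\ge V(\Psi_\lambda)$, with equality only if $\Psi=\Psi_\lambda$ almost everywhere. ∎

### S1.7 Proof of Theorem 5

The sets $\{z>u\}$ arising from (5.1) are half-spaces in $t$. They form a class of Vapnik–Chervonenkis dimension at most $d+1$. For $m$ i.i.d. points, the uniform deviation over such a class is at most $C\sqrt{(d+s)/m}$ with probability at least $1-e^{-s}$ (Devroye and Lugosi, 2001, Chapters 2–4).

Apply this once to the uncorrupted data. Apply it also to each auxiliary sample, conditionally on the earlier rounds. Replacing $\varepsilon m_1$ data points adds at most $\varepsilon$ to the first deviation. By a union bound, the discrepancy condition of Lemma 2(b) holds in all $K$ rounds with probability at least $1-e^{-s}$.

Put $C_2=162C_1$. Then $\rho_0=\rho$ and
$$
C_2\eta\le\rho_k=\sqrt{C_2\eta\rho_{k-1}}=9\sqrt{w_k\eta}\le\rho_{k-1}.
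$$
Suppose that $\|\theta_{k-1}-\theta^*\|\le\rho_{k-1}$. Then $\|\theta_{k-1}\|\le2\rho$, and (2.3) gives
$$
\|\alpha^*-\alpha(\theta_{k-1})\|\le2\rho_{k-1}=w_k/C_1 .
$$
For small $\bar\rho$, Lemma 2(b) applies with $\vartheta=\theta_{k-1}$, $z_0=0$ and the two empirical distributions. Its objective is (5.1), up to an additive constant and a shift of $c$. Hence a minimizer exists and $\|\theta_k-\theta^*\|\le\rho_k$. Induction proves the first assertion.

If $K\ge\log_2\log_2(\rho/\eta)$, then $\{\rho/(C_2\eta)\}^{2^{-K}}\le2$. This gives the second. ∎
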